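# One Kernel Makes the Hard-Margin SVM Consistent for Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a continuous radial kernel on $\mathbb R^d$, depending on neither the sample size nor the distribution, for which the hard-margin support vector machine is strongly Bayes consistent whenever the inputs have a density, however noisy the labels. Its clipped output converges to the regression function, as does that of the minimum-norm interpolant. No continuous kernel has the latter property for all non-atomic input distributions.

## 1. Background

The original support vector machine [8] has no regularization parameter. It maps the sample to a feature space and returns the separating hyperplane of largest margin. With a strictly positive definite kernel such a hyperplane always exists, so the machine fits every label, including the wrong ones. The classical consistency theory accordingly concerns the soft-margin machine, which is universally consistent for suitable kernels and regularization parameters [19]. For the hard-margin machine, Steinwart [18] proved consistency when the classes are separated by a margin.

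Experiments show that kernel classifiers which fit noisy labels can nevertheless predict well [6], and some interpolating rules are provably consistent [5]. The benchmark is the Hilbert estimate of Devroye, Györfi and Krzyżak [10], a local averaging rule with no parameter, which is weakly consistent for bounded labels and every input density. For maximum-margin classifiers, guarantees under label noise have been obtained in particular models whose dimension grows with the sample size [9, 16].

In fixed dimension, most of what is known concerns minimum-norm interpolation, and much of it is negative. That rule is inconsistent for the Laplace kernel [17], for Sobolev kernels [7, 12], and, on a grid, for a broad class of translation-invariant kernels [4]. Haas et al. [12] obtain consistency with a *sequence* of kernels tuned to the sample size, assuming a uniform polynomial bound on the masses of small balls. Very slowly decaying eigenvalues are known to act as a regularizer [2, 3]. Mallinar et al. [14] predict from a Gaussian heuristic that a kernel with such a spectrum overfits benignly, and they ask for one in closed form.

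We show that one explicit continuous kernel makes the hard-margin machine almost surely consistent for every input density and every conditional law of the label. The density need not be bounded above or below, and its support is arbitrary. The proof also covers minimum-norm interpolation with clipped predictions. To our knowledge, no fixed continuous kernel was known to give a distribution-free guarantee of this kind for either rule. The result is asymptotic, and we claim no rate.

## 2. Consistent kernels

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times[-1,1]$. Let $\mu$ be the law of $X$ and let $m(x)=\mathbf E[Y\mid X=x]$. Since conflicting labels at an atom cannot be fitted, we take $\mu$ to be non-atomic. The $X_i$ are then almost surely distinct.

Let $K$ be a strictly positive definite kernel with reproducing kernel Hilbert space $H$. We study $f_n=w+b$, where $w\in H$ has least norm subject to one of the following systems of constraints:

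- **(C)** $\;Y_if_n(X_i)\ge1$ for $i\le n$, where the labels are $\pm1$;
- **(R)** $\;f_n(X_i)=Y_i$ for $i\le n$.

The offset $b$ is either fixed at $0$ or free. Rule (C) is the hard-margin machine and rule (R) is minimum-norm interpolation. The Karush–Kuhn–Tucker conditions give
$$
w=\sum_{i\le n}\alpha_iK(X_i,\cdot),\qquad b\sum_i\alpha_i=0,\qquad \alpha_i\ne0\ \Rightarrow\ f_n(X_i)=Y_i. \tag{1}
$$
For (C) they also give $Y_i\alpha_i\ge0$.

Write $\bar f=\max(-1,\min(f,1))$. Call $K$ *consistent for* $\mu$ if, for every conditional law of $Y$, both rules, with or without offset, satisfy
$$
\int(\bar f_n-m)^2\,d\mu\longrightarrow0\qquad\text{almost surely}. \tag{2}
$$
For binary labels, the error probability of $\operatorname{sgn}f_n$ exceeds the Bayes error by at most $\int|\bar f_n-m|\,d\mu$. Thus (2) implies strong Bayes consistency. Clipping has no effect on the classifier.

We insist that $K$ be continuous. If it need not be, we may take $K_0(x,y)+\lambda\mathbf 1_{\{x=y\}}$, giving each point a private coordinate. This familiar device turns (C) into the soft-margin machine for $K_0$ with squared slacks (compare [11]). We also insist that $K$ not depend on $n$, since otherwise the indicator can be imitated by a spike that narrows as the sample grows [4, 12]. The question is whether a kernel obeying both restrictions can be consistent for all densities at once.

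## 3. Slowly decaying mixtures are consistent

We answer the question with a mixture over all scales. Let $\kappa(t)=\max(1-t,0)^d$, a nonincreasing $d$-Lipschitz function on $[0,\infty)$. By Askey's theorem [1], $\max(1-|x-y|,0)^s$ is positive definite on $\mathbb R^d$ for $s\ge(d+1)/2$. Hence $\kappa(|x-y|)$ is a kernel.

Given $1=T_0>T_1>\cdots\to0$, put $a_j=T_j-T_{j+1}$ and
$$
K(x,y)=\sum_{j\ge0}a_j\,\kappa(2^j|x-y|). \tag{3}
$$
The series converges uniformly, so $K$ is continuous. On any finite set the terms with large $j$ are positive multiples of the identity matrix, so $K$ is strictly positive definite.

Let $J_n=\lfloor\sqrt{\log_2n}\rfloor$, and let $B(x,t)$ denote an open ball.

**Theorem 3.1.** *Let $q_n\ge n^3$ be integers. Suppose that*
$$
(j+1)T_j\ \text{ is nondecreasing},\qquad T_{2q_n}/T_{J_n}\to1. \tag{4}
$$
*Then the kernel (3) is consistent for every $\mu$ such that*
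$$
n\,\mu\big(B(x,2^{1-q_n})\big)\to0\qquad\text{for $\mu$-almost every }x. \tag{5}
$$

We split (3) into coarse scales, which carry the prediction, and fine scales, which recognize individual sample points. Decompositions of this kind appear in [13], where an embedding by concept is added to an embedding by instance on a countable domain, and in the spiky-smooth kernels of [12]. Here the split is made only in the analysis, at a scale that depends on the sample.

The main difficulty is that an unbounded density can produce extremely close points with opposite labels. We then have no useful bound on $\|w\|$, and must show that such points do not disturb the solution elsewhere.

Assume (4) for the rest of this section. Let $K_{<q}$ be the sum of the terms of (3) with $j<q$, and let $H_{<q}$ be its Hilbert space. These spaces increase with $q$, and the inclusions do not increase norms. The remaining terms sum to $T_q\,(1-\gamma_q(|x-y|))$, where
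$$
\gamma_q(t)=\frac1{T_q}\sum_{j\ge q}a_j\big(1-\kappa(2^jt)\big).
$$
The function $\gamma_q$ is continuous and nondecreasing, vanishes only at $0$, and equals $1$ on $[2^{-q},\infty)$. Also, (4) gives, for large $n$,
$$
T_{2q_n}\ge\frac{T_{J_n}}2\ge\frac1{2J_n+2}\ge\frac1n. \tag{6}
$$

**Lemma 3.2.** *Let $q\ge1$, $\gamma=\gamma_q$ and $\eta=4d/q$. Then $t\gamma'(t)\le\eta\gamma(t)$ whenever $t>0$ is not a power of $2$. Consequently $\gamma(t)\le(t/s)^\eta\gamma(s)$ for $0<s\le t$.*

*Proof.* It suffices to consider $2^{-k-1}<t<2^{-k}$ with $k\ge q$. There $T_q\gamma(t)\ge T_{k+1}$. For $q\le j\le k$, the first condition in (4) gives
$$
a_j\le\frac{T_j}{j+2}\le\frac{(k+2)T_{k+1}}{(j+1)(j+2)}\le\frac{(1+k-j)T_{k+1}}q .
$$
Therefore
$$
T_q\,t\gamma'(t)\le d\sum_{j=q}^ka_j2^{j-k}\le\frac{dT_{k+1}}q\sum_{i\ge0}(1+i)2^{-i}=\eta T_{k+1}.
$$
Integrating $(\log\gamma)'$ gives the last claim. ∎

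Thus $\gamma$ hardly notices a distortion of distances by a factor $n$, and we may compare the Euclidean metric with an ultrametric. We use the following theorem of Martínez, Michon and San Martín [15].

> Let $U$ be a symmetric nonnegative matrix with positive diagonal. Suppose that $U_{il}\ge\min(U_{ik},U_{kl})$ for all $i,k,l$, and that $U_{ii}>U_{il}$ for $i\ne l$. Then $U$ is invertible, and $U^{-1}$ has nonpositive off-diagonal entries and positive row sums.

The point of the next lemma is that it does not involve the smallest eigenvalue of the Gram matrix, which can be arbitrarily small.

**Lemma 3.3.** *Let $n\ge(32d)^2$, $q\ge n^3$ and $\gamma=\gamma_q$. Let $x_1,\dots,x_p$ be distinct points, with $p\le n$, and put $G_{il}=1-\gamma(|x_i-x_l|)$. Suppose that $v\in\mathbb R^p$ and $\lambda\ge0$ satisfy $|v_i-v_l|\le\lambda\gamma(|x_i-x_l|)$ for all $i,l$. Then, for every $r\in\mathbb R^p$,*
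$$
v^\top G^{-1}(r-v)\le2\|r\|_2^2+16n^2\lambda^2 .
$$

*Proof.* The matrix $G$ is positive definite for the same reason that $K$ is strictly positive definite. Put $\beta=G^{-1}v$ and $\eta=4d/q$, and note that $n\eta\le1$.

Let $u_{il}$ be the minimum, over chains from $x_i$ to $x_l$ through the given points, of the longest step in the chain. This is an ultrametric, and $u_{il}\le|x_i-x_l|\le nu_{il}$. Define
$$
\Gamma_{il}=\gamma(u_{il}),\qquad U_{il}=1-\Gamma_{il},\qquad \Delta=G-U.
$$
Lemma 3.2 gives
$$
|\Delta_{il}|\le(n^\eta-1)\Gamma_{il}\le n\eta\,\Gamma_{il}. \tag{7}
$$
We claim also that
$$
|\Delta_{ik}-\Delta_{lk}|\le2n\eta\,\Gamma_{il}\qquad\text{for all }i,k,l. \tag{8}
$$
Assume $i\ne l$ and write $u=u_{il}$. If $u_{ik}\le u$, then $u_{lk}\le u$, and (8) follows from (7). Otherwise $u_{ik}=u_{lk}>u$, and the left side of (8) equals
$$
\big|\gamma(|x_i-x_k|)-\gamma(|x_l-x_k|)\big|.
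$$
The two distances exceed $u$ and differ by at most $nu$. On $[u,\infty)$, Lemma 3.2 gives $\gamma'(t)\le\eta\gamma(t)/t\le\eta\gamma(u)/u$. This proves (8).

Set $z=U\beta=v-\Delta\beta$ and $\rho=2\lambda+2n\eta\|\beta\|_1$. By (7) we have $\gamma(|x_i-x_l|)\le2\Gamma_{il}$. Hence (7) and (8) give
$$
|z_i-v_i|\le\rho,\qquad|z_i-z_l|\le\rho\,\Gamma_{il}.
$$
The quoted theorem applies to $U$. Let $s_i>0$ be the row sums of $U^{-1}$, and let $-c_{il}\le0$ be its off-diagonal entries. The identities $(U^{-1}U)_{ii}=1$ and $\beta=U^{-1}z$ read
$$
s_i+\sum_{l\ne i}c_{il}\Gamma_{il}=1,\qquad\beta_i=s_iz_i+\sum_{l\ne i}c_{il}(z_i-z_l).
$$
It follows that $s_i\le1$ and $|\beta_i-s_iv_i|\le\rho$.

Let $E=v^\top\beta=\beta^\top G\beta$. Since $G_{ii}=1$, Cauchy–Schwarz gives $v_i^2\le E$. Therefore
$$
\sum_is_i^2v_i^2\le\sum_is_iv_i^2\le E+n\rho\sqrt E\le(\sqrt E+n\rho)^2,
$$
and so
$$
\|\beta\|_2\le\sqrt E+2n\rho\le\sqrt E+4n\lambda+4n^{5/2}\eta\,\|\beta\|_2 .
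$$
The last coefficient is at most $16d/\sqrt n\le1/2$. Thus $\|\beta\|_2\le2\sqrt E+8n\lambda$, and
$$
v^\top G^{-1}(r-v)=\beta^\top r-E\le\big(2\sqrt E\,\|r\|_2-E\big)+8n\lambda\|r\|_2\le2\|r\|_2^2+16n^2\lambda^2.\qquad∎
$$

We now choose the splitting scale. Consider the $n^2$ disjoint intervals $[2^{-q-n},2^{-q})$ with $q=q_n+kn$ and $0\le k<n^2$. At least one contains no distance between two sample points. Fix the first such $q$, so that $q_n\le q\le2q_n$.

Any two sample points at distance less than $2^{-q}$ are in fact at distance less than $2^{-q-n}$. Hence $|X_i-X_l|<2^{-q}$ is an equivalence relation, and we call its classes *clusters*. The kernel $K-K_{<q}$ vanishes between different clusters. Let $N$ be the set of indices in clusters of size at least two. With $\alpha$ as in (1), define the coarse part of the solution by
$$
g=\sum_i\alpha_iK_{<q}(X_i,\cdot).
$$
Finally, write
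$$
L(f)=\mathbf E\,(Y-\bar f(X))^2,\qquad L_n(f)=\frac1n\sum_{i\le n}(Y_i-\bar f(X_i))^2.
$$

**Lemma 3.4.** *For all large $n$, every sample of distinct points, and every $g^*\in H_{<q}$ with $|g^*|\le1$,*
$$
T_q\|g\|^2+nL_n(g+b)\le\|g^*\|^2+nL_n(g^*)+20|N|,
$$
*where the norms are those of $H_{<q}$. In particular, $\|g\|^2\le21n/T_{2q_n}$.*

*Proof.* Put $T=T_q$ and $v=g+b-g^*$. By (1) and the reproducing property,
$$
T\big(\|g\|^2-\|g^*\|^2+\|g-g^*\|^2\big)=2T\langle g,g-g^*\rangle=\sum_i2T\alpha_iv(X_i). \tag{9}
$$
We bound the right side one cluster at a time. Let $\ell(y,t)=\max(1-yt,0)^2$ for rule (C), and let $\ell(y,t)=(y-t)^2$ for rule (R).

Suppose $i\notin N$, and put $t_i=g(X_i)+b$. Then $f_n(X_i)=t_i+T\alpha_i$. The optimality conditions give $T\alpha_i=Y_i\max(1-Y_it_i,0)$ for (C) and $T\alpha_i=Y_i-t_i$ for (R). In both cases $2T\alpha_i=-\partial_t\ell(Y_i,t_i)$. By convexity,
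$$
2T\alpha_iv(X_i)\le\ell(Y_i,g^*(X_i))-\ell(Y_i,t_i). \tag{10}
$$

Next let $C$ be a cluster of size at least two, and restrict all vectors to those $i\in C$ with $\alpha_i\ne0$. At these indices $f_n(X_i)=Y_i$. This says that $TG\alpha=r-v$, where $G$ is as in Lemma 3.3 and $r_i=Y_i-g^*(X_i)\in[-2,2]$.

Take two points $x,x'$ of the cluster, at distance $t<2^{-q-n}$. Lemma 3.2 gives $\gamma_q(t)\ge(2^qt)^\eta\ge(2^qt)^{1/4}$. Hence
$$
\begin{aligned}
|v(x)-v(x')|^2&\le\|g-g^*\|^2\cdot2\sum_{j<q}a_j\big(1-\kappa(2^jt)\big)\\
&\le2d\,2^qt\,\|g-g^*\|^2\\
&\le2d\,2^{-n/2}\|g-g^*\|^2\,\gamma_q(t)^2 .
\end{aligned}
$$
Lemma 3.3 now yields
$$
\sum_{i\in C}2T\alpha_iv(X_i)\le16|C|+64dn^22^{-n/2}\|g-g^*\|^2. \tag{11}
$$

There are at most $n$ clusters, and $64dn^32^{-n/2}\le T$ for large $n$ by (6). Substituting (10) and (11) into (9), we obtain
$$
T\|g\|^2+\sum_{i\notin N}\ell(Y_i,t_i)\le T\|g^*\|^2+\sum_{i\notin N}\ell(Y_i,g^*(X_i))+16|N|.
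$$
Both losses satisfy $(y-\bar t\,)^2\le\ell(y,t)$, with equality when $|t|\le1$. Each index in $N$ contributes at most $4$ to $nL_n(g+b)$. Since $T\le1$, the first claim follows. Taking $g^*=0$ gives the second. ∎

The norm bound in Lemma 3.4 is too large for the usual margin bound to apply. It is nevertheless sufficient, because the scales between $J_n$ and $2q_n$ have total weight $o(T_{2q_n})$.

**Lemma 3.5.** *Let $F_n$ consist of all $g+b$ with $b\in\mathbb R$, $g\in H_{<2q_n}$ and $\|g\|^2\le21n/T_{2q_n}$. Then, almost surely,*
$$
\limsup_{n\to\infty}\ \sup_{f\in F_n}\big(L(f)-L_n(f)\big)\le0 .
$$

*Proof.* Write $J=J_n$, $Q=2q_n$ and $R^2=21n/T_Q$. Let $\phi$ be the feature map of $K_{<Q}$. Partition $\mathbb R^d$ into congruent cubes of diameter $4^{-J}$, let $\pi(x)$ be the center of the cube containing $x$, and put $\psi(x)=\phi(x)-\phi(\pi(x))$. Then
$$
\|\psi(x)\|^2\le D^2:=2\big(d2^{-J}+T_J-T_Q\big).
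$$
By (4) and (6), $R^2D^2/n=21D^2/T_Q\to0$. Every $f=g+b\in F_n$ satisfies
$$
f(x)=f(\pi(x))+\langle g,\psi(x)\rangle.
$$

Fix $\delta>0$ and a bounded set $W$ with $\mu(W^c)\le\delta$. The loss $(y-\bar t\,)^2$ lies in $[0,4]$ and is $4$-Lipschitz in $t$. Multiplying it by $\mathbf 1_W(x)$ lowers $L(f)-L_n(f)$ by at most $4\delta$.

Since $|g|\le R$ everywhere, we may assume $|b|\le R+1$ without changing $\bar f$. Only $O(4^{dJ})=n^{o(1)}$ cubes meet $W$. On these cubes, round $f\circ\pi$ to a multiple of $\delta$. This changes the deviation by at most $8\delta$. As $R=O(n)$, it leaves $\exp(n^{o(1)})$ possible rounded functions $c$.

For a fixed $c$, let $Z_c$ be the supremum over $\|g\|\le R$ of the expected minus the empirical loss on $W$ of $c+\langle g,\psi\rangle$. Symmetrization and the contraction inequality give, with independent random signs $\sigma_i$,
$$
\mathbf EZ_c\le\frac{8R}n\,\mathbf E\Big\|\sum_i\sigma_i\psi(X_i)\Big\|\le\frac{8RD}{\sqrt n}\to0 .
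$$
McDiarmid's inequality gives $\mathbf P\{Z_c>\mathbf EZ_c+\delta\}\le e^{-n\delta^2/8}$. By a union bound over $c$ and the Borel–Cantelli lemma, the upper limit in the statement is almost surely at most $13\delta$. Let $\delta\to0$. ∎

*Proof of Theorem 3.1.* Put $\varepsilon_n=2^{-q_n}$ and $V_n=\bigcup_{i\le n}B(X_i,\varepsilon_n)$. We first show that, almost surely,
$$
\mu(V_n)\to0,\qquad|N|/n\to0. \tag{12}
$$
Fix $\delta>0$ and let $A_n=\{x:\mu(B(x,2\varepsilon_n))\le\delta/n\}$. By (5), $\mu(A_n^c)\to0$. Call the ball $B(X_i,\varepsilon_n)$ *light* if its mass is at most $\delta/n$. Each of these balls that meets $A_n$ is light, so $\mu(V_n)\le\mu(A_n^c)+\delta$.

Call $i$ a *hit* if $X_i$ lies in a light ball $B(X_l,\varepsilon_n)$ with $l<i$. Given the earlier points, this has probability at most $\delta$. By the Azuma–Hoeffding inequality and Borel–Cantelli, almost surely for all large $n$ there are at most $2\delta n$ hits and at most $2\delta n$ sample points outside $A_n$. In a cluster that meets $A_n$, every index except the earliest is a hit. Hence $|N|\le6\delta n$, and (12) follows.

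Now fix $g^*\in\bigcup_jH_{<j}$ with $|g^*|\le1$. Its norm in $H_{<q}$ stays bounded as $n\to\infty$. Outside $V_n$ we have $f_n=g+b$, and Lemma 3.4 places $g+b$ in $F_n$. By (12), Lemmas 3.4 and 3.5, and the strong law of large numbers,
$$
L(f_n)\le L(g+b)+4\mu(V_n)\le L_n(g+b)+o(1)\le L_n(g^*)+o(1)=L(g^*)+o(1)
$$
almost surely.

It remains to approximate $m$ by such functions $g^*$. In $L^2(\mu)$, $m$ is a limit of continuous compactly supported functions $h$ with $|h|\le1$. Convolve $h$ with $\kappa(2^j|\cdot|)$, normalized to have integral one. The result is bounded by $1$ and tends uniformly to $h$ as $j\to\infty$. It is an integral of sections of the $j$th kernel in (3) against a finite signed measure, so it lies in $H_{<j+1}$.

Using a countable sequence of these approximants, we get $\limsup L(f_n)\le L(m)$ almost surely. Since $L(f_n)-L(m)=\int(\bar f_n-m)^2d\mu$, this is (2). ∎

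## 4. A universal kernel for densities

To apply Theorem 3.1 we need suitable weights. Let $t_0=0$ and $t_{k+1}=2^{t_k}$, giving the sequence $0,1,2,4,16,65536,\dots$. Let $S$ be the piecewise linear function with $S(t_k)=k+1$, a version of the iterated logarithm $\log^*$. Define
$$
K_*(x,y)=\sum_{j\ge0}\Big(\frac1{S(j)}-\frac1{S(j+1)}\Big)\max\big(1-2^j|x-y|,\,0\big)^d .
$$
This kernel is easy to evaluate. It equals $1$ on the diagonal, and elsewhere only the terms with $j<\log_2(1/|x-y|)$ are nonzero.

**Theorem 4.1.** *The kernel $K_*$ is consistent for every $\mu$ with a Lebesgue density. More generally, it is consistent whenever, for $\mu$-almost every $x$, there is $s(x)>0$ with $\mu(B(x,t))=O(t^{s(x)})$ as $t\to0$.*

*Proof.* Take $T_j=1/S(j)$ and $q_n=n^3$. The function $S$ is strictly increasing, unbounded and concave, with $S(0)=1$ and slopes at most $1$. Hence $S(j)\ge(j+1)(S(j+1)-S(j))$, which is the first condition in (4).

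Next, $S(2^x)\le S(x)+2$, and $2n^3\le2^{2^{J_n}}$ for large $n$. Thus $S(J_n)\le S(2q_n)\le S(J_n)+4$, which gives the second condition.

The hypothesis on small balls implies (5). For a density it holds with $s(x)=d$, by Lebesgue's differentiation theorem. ∎

The same kernel therefore also handles densities on smooth submanifolds of any positive dimension. If we change the weights, Lebesgue measure can be replaced by any non-atomic reference measure.

**Theorem 4.2.** *For every $\sigma$-finite non-atomic Borel measure $\nu$ on $\mathbb R^d$, there is a continuous radial kernel that is consistent for all $\mu\ll\nu$.*

*Proof.* Replace $\nu$ by an equivalent probability measure. Since it has no atoms, $\sup_x\nu(B(x,t))\to0$ as $t\to0$. Choose $q_n\ge n^3$ with $\sup_x\nu(B(x,2^{1-q_n}))\le n^{-2}$. If $\mu\ll\nu$, the Lebesgue–Besicovitch theorem shows that $\mu(B(x,t))/\nu(B(x,t))$ has a finite limit for $\mu$-almost every $x$. So (5) holds.

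Define $S$ and $T_j=1/S(j)$ as before, now with $t_0=0$ and
$$
t_{k+1}=\max\big(2t_k+1,\ \max\{2q_n:J_n\le t_k\}\big).
$$
Again $S$ is concave with slopes at most $1$, and now $S(2q_n)\le S(J_n)+2$. Thus (4) holds and Theorem 3.1 applies. ∎

## 5. No kernel serves every non-atomic distribution

The order of the quantifiers in Theorem 4.2 cannot be reversed, even if we allow kernels that are not radial.

**Theorem 5.1.** *For every continuous strictly positive definite kernel $K$ on $\mathbb R^d$, there is a compactly supported non-atomic $\mu$ with the following property. Let $Y$ be a uniform random sign independent of $X$, so that $m=0$. For either rule with $b=0$, put $e_n=\mathbf E\int\bar f_n^{\,2}\,d\mu$. Then*
$$
\max(e_{n-1},e_n)>10^{-7}\qquad\text{for all }n\ge2.
$$
*In particular, (2) fails.*

*Proof.* We build a Cantor set. Stage $k$ consists of $2^k$ disjoint closed balls, two inside each ball of stage $k-1$. After choosing their centers, we take their radius at most $2^{-k}$ and so small that the following holds.

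> $(*)$ Choose any subcollection of the balls and, in each chosen ball, two points $x_i,z_i$ and a sign $y_i$. Then the minimum-norm interpolant $u$ of the pairs $(x_i,y_i)$ satisfies $y_iu(z_i)\ge1/2$ for all $i$.

This is possible by continuity: at radius zero we have $y_iu(z_i)=1$, the Gram matrices are invertible, and there are finitely many subcollections and sign vectors. Let $\mu$ give mass $2^{-k}$ to each ball of stage $k$.

Fix $n$, and use the stage with $M$ balls, where $1000n\le M<2000n$. Given the sample, draw $Z_i$ from $\mu$ conditioned on the ball containing $X_i$. Call $i$ *lonely* if that ball contains no other sample point, and *active* if $f_n(X_i)=Y_i$. Call $i$ *exceptional* unless it is lonely, active, and satisfies $|f_n(Z_i)|<1/2$.

An index fails to be lonely with probability at most $n/M$. Under (R) every index is active. Under (C), deleting an inactive constraint does not change the solution, so the machine trained without example $i$ then has absolute value at least $1$ at $X_i$. An index is therefore inactive with probability at most $e_{n-1}$. Finally, lonely indices occupy distinct balls, so the expected number of them with $|f_n(Z_i)|\ge1/2$ is at most
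$$
M\,\mathbf E\,\mu\{|f_n|\ge1/2\}\le4Me_n.
$$
Suppose that $e_{n-1},e_n\le10^{-7}$. The expected number of exceptional indices is then less than $n/500$. By Markov's inequality, with probability at least $4/5$ there are at most $n/100$ of them.

We show that this event is in fact unlikely. Condition on all $X_i$ and $Z_i$, which leaves the labels uniform. Let $P$ be the span of the functions $K(X_i,\cdot)$ with $i$ not lonely. The event is possible only if $\dim P\le n/100$.

Let $A$ be the set of lonely active indices, and let $I_A$ denote minimum-norm interpolation at the corresponding points. By (1), there is $p\in P$ such that $f_n-p$ lies in the span of the $K(X_i,\cdot)$ with $i\in A$. Consequently
$$
f_n=I_AY+(p-I_Ap).
$$
At every non-exceptional index, $(*)$ and $|f_n(Z_i)|<1/2$ force
$$
Y_i\,(I_Ap-p)(Z_i)>0 .
$$

On our event the label vector is therefore determined by four items:

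1. the complement of $A$;
2. the set of exceptional indices;
3. the labels at those indices;
4. the signs, at the other indices, of a vector in a space of dimension at most $n/100$ that is determined by the first two items.

Each item has at most $\sum_{k\le n/100}\binom nk\le2^{n/10}$ possible values, the last by Sauer's lemma. The event thus has probability at most $2^{-0.6n}<4/5$, a contradiction. ∎

## 6. Conclusion

In any fixed dimension, one continuous kernel lets the maximum-margin hyperplane fit every noisy label and still converge to the Bayes rule for every density. Several questions remain. The kernel $K_*$ is very rough, with modulus of continuity of order $1/\log^*(1/t)$. How regular can a kernel be while remaining consistent for all densities? Can the hard-margin machine with a fixed continuous kernel attain polynomial classification rates under a low-noise condition? Finally, Theorem 5.1 rules out convergence of $\bar f_n$ to $m$ for all non-atomic distributions. Does the same obstruction apply if only the sign of $f_n$ must be correct?
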